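\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\calN}{\mathcal{N}}
\DeclareMathOperator{\spn}{span}

\title{Exact Expressivity of ReLU$^k$ Neural Networks\\ on Splines in Two and Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $k\geq2$ and $d\leq3$, we determine which piecewise polynomials on polyhedral partitions in $\R^d$ are realized exactly by neural networks whose only activation is ReLU$^k$. The necessary and sufficient condition is that, for $m=1,\ldots,d$, all $m$-fold iterated jumps have vanishing order at least $m(k-1)+1$. On a generic tetrahedral mesh, this means smoothness $C^{k-1}$ across faces, $C^{2k-2}$ along edges and $C^{3k-3}$ at vertices. In particular, the least degree of a nonzero, compactly supported spline that is such a network is $d(k-1)+1$.

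In arbitrary dimension, we prove that the $m$-fold jumps of a network have order at least $mk-\lfloor m^2/4\rfloor$ for $m\leq 2k$, and that this bound is attained. It agrees with $m(k-1)+1$ precisely for $m\leq3$.
\end{abstract}

\section{Introduction}

A neural network (NN) whose only activation function is
\[
\sigma(t)=\max\{0,t\}^k,\qquad k\geq2,
\]
realizes a function in $W^{k,\infty}_{\rm loc}$ for every choice of its parameters. Such \emph{ReLU$^k$ NNs} are therefore conforming trial functions for partial differential equations of higher order and for residual minimization. To compare them with splines and finite elements (FE), one wants to know which piecewise polynomials they contain.

The obvious necessary condition is smoothness $C^{k-1}$. We show that it is not sufficient for $d\geq2$, and we find the exact condition for $d\leq3$. Throughout,
\[
r:=k-1\geq1 .
\]

\subsection{Previous Work}

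\subsubsection{Splines and Smooth Finite Elements}

A \emph{spline} on an open set $\D\subset\R^d$ is a function which is a polynomial on each connected component of the complement in $\D$ of finitely many affine hyperplanes. We identify splines that agree almost everywhere. Intersections of the hyperplanes, including $\R^d$ itself, are called \emph{flats}. On a regular, simplicial partition, a spline is \emph{$C^\theta$ at a face} if its pieces on all elements containing that face have the same derivatives there up to order $\theta$.

Additional smoothness at faces of low dimension is classical \cite{LS}. The $C^r$ elements of Hu, Lin and Wu \cite{HLW} are $C^{2^{m-1}r}$ at faces of codimension $m$. By \cite{HLWY}, these orders cannot be lowered if the space is to be a finite element space on all triangulations.

\subsubsection{Exact NN Emulation of Piecewise Polynomials}

ReLU NNs realize precisely the continuous, piecewise linear functions \cite{ABMM}; see \cite{HLXZ,LODSZ} for FE meshes. He and Xu \cite{HX} emulated Lagrangean elements of all degrees by combining ReLU and ReLU$^2$. Opschoor and Schwab \cite{OS} did so with a NN size proportional to the dimension of the FE space, and deduced exponential expression rates. Their paper is our starting point. Lai and Lim \cite{LL} proved that continuous splines are lattice combinations of polynomials. Hu and Xu \cite{HuXu} determined the depth needed to represent all continuous splines with the activations ReLU$,\ldots,$ReLU$^k$; see also \cite{HJX}.

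The representations of continuous splines in \cite{HX,OS,LL,HuXu} use the nonsmooth ReLU function to select the polynomial pieces. With ReLU$^k$ alone, polynomials are emulated exactly \cite{LTY,HMX}, and hence so are tensor products of univariate $C^r$ splines. We are not aware of a published characterization of the multivariate splines that such networks realize.

\subsection{Contributions}

Our main result, Thm.~\ref{thm:main}, states that for $d\leq 3$ a spline on a bounded, convex domain is a ReLU$^k$ NN if and only if its $m$-fold jumps have order at least $mr+1$ for $m=1,\ldots,d$. On other domains, the same holds on compact subsets. There is no restriction on $k$, on the degree or on the partition.

On generic meshes the condition means smoothness of orders $r$, $2r$, $3r$ at faces of codimension $1$, $2$, $3$. Finite elements need $r$, $2r$, $4r$. Thus the two requirements coincide in the plane, while in space networks need strictly less. On the other hand, compactly supported Powell--Sabin and Worsey--Farin basis functions are not ReLU$^k$ NNs of any size or depth.

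Necessity follows from a sharp bound that holds in every dimension (Prop.~\ref{prop:obstruction}). For sufficiency, we reduce the problem to multivariate truncated powers. We then show that these are sums of splines which satisfy the jump condition and are divisible by the $r$th power of a linear form. Each such spline can be assembled from networks in fewer variables.

Two tools are borrowed. Iterated jumps, and the filtration that they define, are polynomial versions of constructions of Varchenko and Gelfand \cite{VG}. Truncated powers are due to Dahmen \cite{Da}, and we use their calculus of partial fractions as in \cite{BV,DP}.

\subsection{Layout}

Sect.~\ref{sec:jumps} describes the splines that satisfy the jump condition. Sect.~\ref{sec:nn} introduces NNs and proves necessity. Sect.~\ref{sec:emul} contains the emulation of truncated powers. The main theorem and its consequences are in Sect.~\ref{sec:main}, and Sect.~\ref{sec:concl} concludes.

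\section{Iterated Jumps and Truncated Powers}
\label{sec:jumps}

In this section $d$ is arbitrary. The \emph{order} of a polynomial at a point is the lowest degree in its Taylor expansion there. We write $I_F$ for the ideal of polynomials that vanish on an affine subspace $F$.

\subsection{Iterated Jumps}

Let $f$ be a spline on $\D$, $x\in\D$, and $v=(v_1,\ldots,v_d)$ a basis of $\R^d$. For $\varepsilon\in\{\pm1\}^d$, let $f_\varepsilon$ be the polynomial piece of $f$ at the points $x+\sum_i\varepsilon_it^iv_i$ with small $t>0$. For $1\leq m\leq d$, the polynomial
\[
J^m_{x,v}f:=\sum_{\varepsilon:\ \varepsilon_1=\cdots=\varepsilon_{d-m}=1}\varepsilon_{d-m+1}\cdots\varepsilon_d\,f_\varepsilon
\]
is an \emph{$m$-fold jump of $f$ along} $F_{d-m}$, where $F_j:=x+\spn(v_1,\ldots,v_j)$. We use two elementary facts.
\begin{itemize}
\item[(F1)] The jump vanishes unless $F_{d-m},\ldots,F_{d-1}$ are flats. Indeed, if $F_{j+1}$ is a flat and $F_j$ is not, each hyperplane of $f$ that contains $F_j$ contains $F_{j+1}$. Then $f_\varepsilon$ does not depend on $\varepsilon_{j+1}$.
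\item[(F2)] For fixed $F=F_{d-m}$ and $v_{d-m+1},\ldots,v_d$, the jump depends only on the cell of $F$ selected by $x,v_1,\ldots,v_{d-m}$. It is thus a piecewise constant function on $F\cap\D$ with polynomials as values. The $\mu$-fold jumps of this function are $(m+\mu)$-fold jumps of $f$.
\end{itemize}
By (F2), all $J^m_{x,v}f$ have order at least $\theta$ at $x$ if and only if, for every $F$, the $m$-fold jumps along $F$ lie in $I_F^\theta$. We then say that the $m$-fold jumps have order at least $\theta$.

\begin{definition}
A spline satisfies condition {\rm(J)} if its $m$-fold jumps have order at least $mr+1$ for $m=1,\ldots,d$.
\end{definition}

For $m=1$ this says that $f\in C^r$. For $m=d=2$ it says that, on each line through a vertex, the jumps across the two half-lines have the same derivatives up to order $2r$ at the vertex.

A spline on $\R^d$ is \emph{conical} if it is positively homogeneous. Its \emph{top jumps} are the $J^d_{0,v}f$. Such a jump \emph{passes through} each of the subspaces $F_j$. A conical spline is \emph{pointed}, relative to a linear form $x_0$, if $x_0>0$ on its support outside the origin.

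\begin{lemma}
\label{lem:top}
{\rm(a)} If all top jumps of a pointed spline through a subspace $F$ lie in $I_F^\theta$, so do all its jumps along $F$.

{\rm(b)} For each conical spline there is a pointed spline of the same degree with the same top jumps. If the former satisfies {\rm(J)}, so does the latter.
\end{lemma}

\begin{proof}
(a) A pointed, piecewise constant function without top jumps is zero: by induction on the dimension it has no jumps across hyperplanes, so it is constant. Apply this to the function in (F2), with values taken modulo $I_F^\theta$.

(b) Write the spline as a sum of polynomials times indicators of simplicial cones. Choose $x_0$ nonzero on all generators. The indicators of the cones generated by $\xi_1,\xi_2,\ldots,\xi_d$ and by $-\xi_1,\xi_2,\ldots,\xi_d$ add up to a function that is invariant along $\xi_1$. By (F1) it has no top jumps. Hence we may reverse all generators with $x_0<0$ at the cost of signs. The last assertion follows from (a), since top jumps through $F$ are signed sums of jumps along $F$.
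\end{proof}

\subsection{Truncated Powers}

Let $X$ be a multiset of $N$ nonzero vectors, called \emph{knots}, which span $\R^d$ and satisfy $x_0>0$. The \emph{truncated power} $T_X$ is the density of the image of Lebesgue measure on $[0,\infty)^X$ under $t\mapsto\sum t_\xi\xi$. We identify a vector $\xi$ with the linear form $z\mapsto\langle\xi,z\rangle$. The following facts are standard \cite{Da,BV,DP}.

The function $T_X$ is a pointed spline of degree $n=N-d$ with Laplace transform
\[
\widehat{T_X}=1/X:=\prod_{\xi\in X}\xi^{-1}.
\]
It is a sum of polynomials times indicators of cones generated by bases from $X$. Moreover, $\partial_\xi T_X=T_{X-\xi}$ almost everywhere for $\xi\in X$, where the right-hand side is zero if $X-\xi$ does not span.

We call a family $P$ of vectors \emph{generic} for a given multiset if, for every subspace $F$ spanned by part of that multiset, any $j\leq\operatorname{codim}F$ members of $P$ are linearly independent modulo $F$.

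\begin{proposition}
\label{prop:span}
Let $\theta_1\leq\cdots\leq\theta_d$ be integers. For a pointed spline $f$ of degree $n$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] The $m$-fold jumps of $f$ have order at least $\theta_m$, for $m=1,\ldots,d$.
\item[\rm(ii)] $f$ is a linear combination of $T_X$ with $|X\setminus F|\geq\theta_m+m$ for every subspace $F$ of codimension $m=1,\ldots,d$.
\end{itemize}
In {\rm(ii)}, each $X$ can be chosen together with a complete flag such that $|X\setminus F|\geq\theta_{m+1}+m$ whenever $m<d$ and $F$ is not in the flag.
\end{proposition}

\begin{proof}
(ii)$\Rightarrow$(i). If $X\cap F$ does not span $F$, then $F$ is not spanned by part of a basis from $X$. By (F1), $T_X$ has no top jumps through $F$. If $X\cap F$ spans $F$, each derivative of $T_X$ along $F$ is a combination of $T_{X-\xi}$ with $\xi\in X\cap F$. By induction, the top jumps through $F$ have degree at most $|X\cap F|-\dim F$ in the directions of $F$. They are homogeneous of degree $n$, so they lie in $I_F^{|X\setminus F|-m}$. Now use Lem.~\ref{lem:top}(a).

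(i)$\Rightarrow$(ii). We use induction on $d$, the case $d=1$ being clear. Let $[\,\cdot\,]_H$ denote the trace on a hyperplane $H$ of the jump across $H$ in the direction of its normal $n_H$. For $|\alpha|=a$, the trace $[\partial^\alpha f]_H$ is a pointed spline on $H$. It vanishes if $a<\theta_1$, and its $\mu$-fold jumps have order at least $\theta_{\mu+1}-a$. By induction, write all these traces as combinations of truncated powers $T_Y$ with $Y\subset H$.

Choose $w_1,\ldots,w_{n+1}$ with $x_0>0$, generic for all these $Y$. The distributional derivative $\partial_wf$ is the piecewise derivative plus the surface measures $\langle w,n_H\rangle[f]_H$. Using this $n+1$ times and taking Laplace transforms gives
\begin{equation}
\label{eq:newton}
\hat f=\sum_{a=0}^n\sum_H\frac{\hat g_{H,a}}{w_1\cdots w_{a+1}},
\qquad
g_{H,a}:=\langle w_{a+1},n_H\rangle\,[\partial_{w_1}\cdots\partial_{w_a}f]_H .
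\end{equation}
So $f$ is a combination of $T_X$ with $X=Y\cup\{w_1,\ldots,w_{a+1}\}$.

Let $F$ have codimension $m$, and let $\spn(Y\cap F)$ have codimension $\mu\geq m-1$ in $H$. Then $F$ contains at most $\mu+1-m$ of the $w_i$. Hence
\[
|X\setminus F|\geq(\theta_{\mu+1}-a+\mu)+(a+1)-(\mu+1-m)=\theta_{\mu+1}+m\geq\theta_m+m .
\]
For the last assertion, append $H$ to the flag of $Y$. The improved bound is clear if $\mu\geq m$. If $\mu=m-1$, then $F\subset H$, and it follows from the induction hypothesis.
\end{proof}

\begin{definition}
A multiset $X$ of nonzero vectors in $\R^d$ or $\C^d$ is \emph{admissible} if $|X\setminus F|\geq mk+1$ for every subspace $F$ of codimension $m=1,\ldots,d$.
\end{definition}

Thus a pointed spline satisfies (J) if and only if it is a combination of $T_X$ with $X$ admissible.

\begin{proposition}
\label{prop:structure}
A spline $f$ on a convex, open set $\D$ satisfies {\rm(J)} if and only if it is a finite sum
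\begin{equation}
\label{eq:structure}
f=q_0+\sum_i q_i\cdot(T_{X_i}\circ\pi_i),
\end{equation}
with polynomials $q_i$, affine surjections $\pi_i:\R^d\to\R^{m_i}$ and admissible $X_i\subset\R^{m_i}$. The terms can be chosen of degree at most that of $f$, and with $m_i<d$ if $f$ has no $d$-fold jumps in $\D$.
\end{proposition}

\begin{proof}
Each term satisfies (J). Conversely, let $m$ be maximal such that $f$ has a nonzero $m$-fold jump. If there is no such $m$, then $f$ is a polynomial. Let $F$ be a flat of codimension $m$ that meets $\D$. Choose affine coordinates $(x',x'')$ with $F=\{x''=0\}$. By (F2) and convexity, the $m$-fold jumps along $F$ are constant on $F\cap\D$.

Near a generic point of $F\cap\D$ we have $f=\sum_{\alpha,n}(x')^\alpha f_{\alpha,n}(x'')$, with conical splines $f_{\alpha,n}$ of degree $n$ on $\R^m$. The ideals of flats containing $F$ are generated by linear forms in $x''$. So each $f_{\alpha,n}$ satisfies (J). By Lem.~\ref{lem:top}(b) and Prop.~\ref{prop:span}, some combination $\tilde f_{\alpha,n}$ of admissible truncated powers has the same top jumps.

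Subtracting $\sum(x')^\alpha\tilde f_{\alpha,n}(x'')$ removes the $m$-fold jumps along $F$. By (F1), it changes no other $m$-fold jump and creates no $(m+1)$-fold jump. Do this for all $F$, and descend in $m$.
\end{proof}

\section{Neural Networks}
\label{sec:nn}

\subsection{Neural Network Definitions}

A \emph{ReLU$^k$ NN} of depth $L$ realizes a function $A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_1:\R^d\to\R$. Here the $A_i$ are affine maps and $\sigma$ acts componentwise. We denote by $\calN$ the set of functions on $\R^d$ which agree on each bounded set with some such realization.

Since $t^k=\sigma(t)+(-1)^k\sigma(-t)$ and the translates of $t^k$ span $\bbP_k$, the identity and the product are realized with one hidden layer \cite{LTY,HMX}. Hence $\calN$ is an algebra that contains the polynomials. It is closed under affine substitutions.

\begin{lemma}
\label{lem:cut}
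Let $\eta$ be a nonzero linear form. If $G\in\calN$ vanishes on $\{\eta=0\}$, then $\eta_+^{\,r}G\in\calN$.
\end{lemma}

\begin{proof}
On a ball about the origin $G$ is Lipschitz, so $|G|\leq C|\eta|$. For $|t|<1/C$ we have there $\sigma(\eta+tG)=\mathbf 1_{\eta>0}(\eta+tG)^k$. This is a polynomial in $t$ with linear coefficient $k\eta_+^{\,r}G$. That coefficient is a linear combination of $k+1$ values of the polynomial.
\end{proof}

\subsection{Iterated Jumps of Neural Networks}

Define
\[
\rho(m):=\sum_{i=1}^m\big(k-\lfloor i/2\rfloor\big)_+=
\begin{cases}
mk-\lfloor m^2/4\rfloor,&0\leq m\leq2k,\\
k^2,&m\geq2k.
\end{cases}
\]
This function is nondecreasing and concave, hence subadditive. For $m=1,2,3$ it equals $mr+1$.

\begin{proposition}
\label{prop:obstruction}
Let $d$ be arbitrary. If a spline agrees near each point with a ReLU$^k$ NN, then its $m$-fold jumps have order at least $\rho(m)$. For $d=m\leq2k$, this order is attained by a spline in $\calN$.
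\end{proposition}

\begin{proof}
\textbf{Step 1.} Fix $x$ and $v$, and use the coordinates $y\mapsto x+\sum y_iv_i$. Choose rationally independent numbers $1<a_1<\cdots<a_d<1+1/k$. For $\varepsilon\in\{\pm1\}^d$ consider the curve $y_i=\varepsilon_it^{a_i}$ with small $t>0$. Distinct monomials in $y$ give distinct powers of $t$. So a polynomial is determined by its values on the curve, and it has constant sign there. Consequently, each neuron $G$ of a NN agrees on the curve with a unique polynomial $G_\varepsilon(y)$. If the NN realizes the spline $f$, its output gives the pieces $f_\varepsilon$.

Call the family $(G_\varepsilon)$ \emph{graded} if it is a combination of terms $y^\gamma\prod_{i\in S}\varepsilon_i$ with $|\gamma|\geq\rho(|S|)$. The alternating sum defining $J^m_{x,v}$ annihilates all terms with $|S|<m$. It therefore suffices to show that all neurons are graded. Graded families form an algebra that contains the inputs. We must show that $\sigma$ preserves it.

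\textbf{Step 2.} Let $G$ be graded and nonzero, and let $\nu$ be its lowest degree in $y$. If $\nu=0$, then $\sigma(G)$ is $G^k$ or $0$. If $\nu\geq k$, all terms of $\sigma(G)$ have degree at least $k^2$, so $\sigma(G)$ is graded.

If $1\leq\nu<k$, the part of degree $\nu$ does not depend on $\varepsilon$. Since $\nu a_d<(\nu+1)a_1$, one of its monomials $y^\beta$ dominates on all the curves. Thus $\sigma(G)=\frac12(1\pm\varepsilon^\beta)G^k$.

Consider a product of $k$ terms of $G$. Suppose that $j$ of them involve signs, namely $\mu_1,\ldots,\mu_j\geq1$ signs. After multiplication by $\varepsilon^\beta$, the product involves at most $m=\nu+\sum\mu_i$ signs. Its degree is at least $\nu(k-j)+\sum\rho(\mu_i)$. To show that this is at least $\rho(m)$, we may assume $m\leq2k$; otherwise lower the $\mu_i$ until $m=2k$. Then
\begin{align*}
\nu(k-j)+\sum_i\rho(\mu_i)&=mk-\nu j-\sum_i\lfloor\mu_i/2\rfloor\lceil\mu_i/2\rceil\\
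&\geq mk-\Big(\nu+\sum_i\lfloor\mu_i/2\rfloor\Big)\Big(\sum_i\lceil\mu_i/2\rceil\Big)\geq\rho(m).
\end{align*}

\textbf{Step 3.} For $m=1$ the bound is attained by $\sigma$. For $2\leq m\leq2k$ let $\nu=\lfloor m/2\rfloor$ and $j=\lceil m/2\rceil$. In the variables $x_1,\ldots,x_\nu,y_1,\ldots,y_j$ put
\[
q=x_1\cdots x_\nu,\qquad
g_i=\sum_{S\subset\{1,\ldots,\nu\}}(-1)^{|S|}\sigma\Big(y_i+\sum_{l\in S}x_l\Big).
\]
As $\sigma^{(\nu)}$ is locally bounded, $|g_i|\leq C|q|$ on bounded sets. Extracting the coefficient of $t_1\cdots t_j$ from $\sigma(q+\sum t_ig_i)$ shows that the spline $\mathbf 1_{q>0}\,q^{k-j}g_1\cdots g_j$ lies in $\calN$. Its top jump for the coordinate basis is $2^{\nu-1}q^{k-j}(y_1\cdots y_j)^k$, which has degree $\rho(m)$.
\end{proof}

\section{NN Emulation of Truncated Powers}
\label{sec:emul}

\subsection{Decomposition into Cuts}

Fix $N\geq dk+1$ and put $n=N-d$. Let $Z$ be the span of the rational functions $1/X$, where $X\subset\R^d$ is admissible and $|X|=N$. Reversing a knot only changes the sign of $1/X$. So finitely many knots can always be assumed to satisfy $x_0>0$.

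A \emph{cut} is an element of $Z$ of the form $\partial_\eta^r\psi$, where $\psi$ is a combination of functions $1/X'$ with $X'$ spanning. Equivalently, it is the Laplace transform of a pointed spline which satisfies (J) and whose pieces are all divisible by $\eta(x)^r$, where $\eta(x)=\langle\eta,x\rangle$.

\begin{proposition}
\label{prop:cuts}
If $d\leq3$ or $k=2$, then $Z$ is spanned by cuts.
\end{proposition}

We first derive the consequence that we need.

\begin{proposition}
\label{prop:TX}
If $d\leq3$ or $k=2$, every admissible truncated power lies in $\calN$.
\end{proposition}

\begin{proof}
We use induction on $d$. By Prop.~\ref{prop:cuts}, it suffices to treat $f=\eta^rg$, where $g$ is conical and $f$ satisfies (J). On each half-space $\{\pm\eta>0\}$, the spline $g$ satisfies (J) and has no $d$-fold jumps. By Prop.~\ref{prop:structure} and induction, it agrees there with some $g_\pm\in\calN$. For $d=1$, the $g_\pm$ are polynomials.

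The jumps of $f$ across $\{\eta=0\}$ are divisible by $\eta^{r+1}$, so $g_+=g_-$ on this hyperplane. By Lem.~\ref{lem:cut}, $f=\eta^rg_-+\eta_+^{\,r}(g_+-g_-)\in\calN$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:cuts} for $k=2$]
Take $X$ and its flag from the last assertion of Prop.~\ref{prop:span}, with $\theta_m=m+1$. Choose coordinates in which the flag consists of coordinate subspaces. The operator $x_i\partial_i$ preserves the order of jumps along these subspaces. Along any other subspace it lowers the order by at most one, and there one order is to spare. So $x_i\partial_iT_X$ satisfies (J) and is divisible by $x_i$. Euler's identity $nT_X=\sum_ix_i\partial_iT_X$ completes the proof.
\end{proof}

For $k>2$, the analogous identity gives terms divisible by monomials of degree $r$, which is not enough. The rest of this section treats general $k$.

\subsection{Reduction to Fixed Knots}

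Let $P$ be a generic family in $\C^m$ and $\Pi_P:=\prod_{v\in P}v^k$. If $q/\Pi_P$ is homogeneous of degree $-M\leq-(mk+1)$, with $q$ a polynomial, then it is a combination of functions $1/W$, where $W\subset P$ has multiplicities at most $k$. Indeed, as long as a numerator remains, the denominator contains a basis, and a linear factor can be cancelled.

\begin{lemma}
\label{lem:two}
Let $m\in\{1,2\}$ and $|P|\geq M\geq mk+1$. Every $q/\Pi_P$ of degree $-M$ is a combination of functions $\partial_\eta^r(1/W)$, where $W\subset P$ has multiplicities at most $k$ and $\eta$ annihilates the multiple knots of $W$.
\end{lemma}

\begin{proof}
For $m=1$, let $W$ consist of $M-r$ different members of $P$. Let $m=2$ and $\nu:=M-2-r>r$. Normalize the knots to $(1,v)$ and identify them with numbers $v$.

For real knots, $q/\Pi_P$ is the transform of a spline which is determined by its jump polynomials $p_v(y)$ on the line $\{(1,y)\}$. The tuples that occur are those with
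\[
p_v\in(y-v)^\nu\,\bbP_r,\qquad\sum_{v\in P}p_v=0 .
\]
The coefficients of $p_v$ are, up to factorials, those of the partial fraction expansion in $z_1$. The condition $\sum p_v=0$ says that there is no pole on $z_2=0$. So this description also holds for complex knots. In it, the span of the functions in the statement contains all tuples
\begin{equation}
\label{eq:tuples}
\big((y-\eta)^rg_v\big)_v,\qquad\eta\in\C,\qquad\sum_vg_v=0,
\end{equation}
with $g_v\in\C\,(y-v)^\nu$ for $v\neq\eta$, and $g_\eta\in(y-\eta)^{\nu-r}\bbP_r$ if $\eta\in P$.

Let a functional $\sum_v\Lambda_v(p_v)$ vanish on \eqref{eq:tuples}. Put $L(v,\eta):=\Lambda_v\big((y-v)^\nu(y-\eta)^r\big)$. As a function of $v\in P$, it respects all linear relations among the $(y-v)^\nu$. Hence it is a polynomial of degree at most $\nu$ in $v$ and $r$ in $\eta$. We may subtract one functional on $\bbP_{\nu+r}$ from all $\Lambda_v$, and so arrange that $L(v,v)\equiv0$. It remains to show that $L=0$.

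Otherwise $L=(v-\eta)^i\tilde L$ with $1\leq i\leq r$, and $\tilde L(\eta,\eta)\neq0$ for some $\eta\in P$. Write $\partial_v^i(y-v)^\nu|_{v=\eta}=\sum_{v\neq\eta}c_v(y-v)^\nu$. Use the summands as $g_v$ and the negative of the left-hand side as $g_\eta$. The value of the functional on \eqref{eq:tuples} is then
\[
\partial_v^iL(\eta,\eta)-\frac{\binom\nu i}{\binom ri}\,\partial_\eta^iL(\eta,\eta)
=i!\,\tilde L(\eta,\eta)\bigg(1-(-1)^i\frac{\binom\nu i}{\binom ri}\bigg).
\]
This is nonzero because $\nu>r$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:reduce}
Let $d\leq3$.

{\rm(a)} Let $X$ be admissible and $P$ generic for $X$, with $|P|=N$. Then $1/X$ is a sum of cuts and of a function $q/\Pi_P\in Z$.

{\rm(b)} Let $\Lambda$ be a linear functional on $Z$ that vanishes on all cuts. Let the knots of $X(\tau)$ be real polynomials in finitely many complex parameters $\tau$. Let $U$ be the Zariski open set on which every submultiset has its maximal rank, and suppose that $X(\tau)$ is admissible on $U$. Then there is a rational function $\Phi$, regular on $U$, with $\Lambda(1/X(\tau))=\Phi(\tau)$ for all real $\tau\in U$.
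\end{lemma}

\begin{proof}
(a) Let $Y\subset X$, let $W\subset P$ have multiplicities at most $k$, and let $|Y|+|W|=N$. Then $Y\cup W$ is admissible. Indeed, let $F$ and $\spn(Y\cap F)$ have codimensions $m$ and $m'$. Then $F$ contains at most $N-m'k-1$ knots of $Y$ and at most $(m'-m)k$ knots of $W$.

Now consider a function $(1/Y)\,q/\Pi_P$ of degree $-N$ with $\emptyset\neq Y\subset X$. Initially, $Y=X$ and $q=\Pi_P$. Let $F=\spn Y$ have codimension $m\leq2$. If $m\geq1$, then $N-|Y|\geq mk+1$. By Lem.~\ref{lem:two}, the restriction of $q/\Pi_P$ to $F^\perp$ is a combination of functions $\partial_\eta^r(1/W)$ with $\eta\in F^\perp$. Each
\[
(1/Y)\,\partial_\eta^r(1/W)=\partial_\eta^r\big(1/(Y\cup W)\big)
\]
is a cut, because the derivatives fall on simple knots of $W$ only. After subtracting these cuts, we may assume that $q$ vanishes on $F^\perp$. For $m=0$ this is automatic.

Then $q$ lies in the ideal generated by $Y$. Cancelling gives functions of the same form with smaller $Y$. The process ends with $Y=\emptyset$.

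(b) Fix $\tau_0\in U$ and a real $P$ that is generic for $X(\tau_0)$. The dimensions of the spaces $F$ are constant on $U$. In each use of Lem.~\ref{lem:two}, choose from the spanning family a basis at $\tau_0$, and apply Cramer's rule. The vectors $\eta$ can be taken to be real rational functions of $\tau$: either $\eta$ is determined by a multiple knot, or any $r+1$ distinct directions in $F^\perp$ suffice. Divide by the ideal of $Y$ in coordinates that extend a basis from $Y$.

This yields the identity of (a) on a Zariski neighborhood of $\tau_0$, with coefficients that are real rational functions of $\tau$, regular there. Applying $\Lambda$ gives $\Phi$ on this neighborhood. The functions obtained for different $\tau_0$ agree on a Zariski dense set of real points, so they coincide.
\end{proof}

Lemmas \ref{lem:two} and \ref{lem:reduce}(a) prove Prop.~\ref{prop:cuts} for $d\leq2$.

\subsection{The Three-Dimensional Case}

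Binomial coefficients outside their usual range are zero. For $s>r$ and $j\geq0$ put
\[
\lambda_j:=\binom sr-(-1)^j\binom s{r-j}.
\]

\begin{lemma}
\label{lem:lambda}
We have $\lambda_0=0$. If $j\geq1$ and $s+j\geq2r+1$, then $\lambda_j>\binom rj$.
\end{lemma}

\begin{proof}
Only even $j$ with $2\leq j\leq r$ needs an argument. Put $b=r-j$. The difference $\binom sr-\binom sb$ increases with $s\geq r+b+1$. For $s=r+b+1$, it counts the words with $r$ plus signs and $b+1$ minus signs whose partial sums are nonnegative. We obtain $\binom rb$ such words by inserting a minus after each of $b$ chosen plus signs and one more minus at the end. As $b+1<r$, there is also a word that ends in a plus.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:cuts} for $d=3$]
Suppose that a linear functional $\Lambda\neq0$ on $Z$ vanishes on all cuts. Steps 1 and 2 derive from it a nonzero functional on univariate splines. Step 3 finds an identity for this functional. Steps 4 and 5 show that the identity cannot hold.

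The \emph{excess} of $X$ is the maximum of $|X\cap H|-2$ over all planes $H$. Let $e$ be the least excess of an admissible $X$ with $\Lambda(1/X)\neq0$. Put $s:=n-e$. Then $s>r$ by admissibility, and $s+e\geq3r+1$.

\medskip\noindent
\textbf{Step 1.} We have $e\geq1$. Indeed, let $X$ have excess zero, so that its knots are in general position. By Euler's identity, $T_X$ is a combination of $x^\alpha\partial^\alpha T_X$ with $|\alpha|=r$. Hence it is a combination of functions $\eta^rT_{X'}$ with $X'\subset X$. The terms of $\partial_\eta^r(1/X')$ have knots in general position with multiplicities at most $k$, so they are admissible. Thus $1/X$ is a sum of cuts.

\medskip\noindent
\textbf{Step 2.} Let $H=\{\eta=0\}$ be a plane. Let $S(H)$ be the space of pointed splines of degree $e$ on $H$ whose jumps have order at least $2r+1-s$. We identify these splines with their transforms. Let $S^0(H)$ be the subspace of continuous splines.

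By Prop.~\ref{prop:span}, $S(H)$ is spanned by functions $1/Y$ with $|Y|=e+2$ such that $Y\cup W$ is admissible for every generic family $W$ of $s+1$ vectors. For $S^0(H)$, the multiplicities in $Y$ are at most $e$. Normalize $\eta=1$ on $W$ and define
\[
u_H(g):=\Lambda(\hat g/W),\qquad g\in S^0(H).
\]
This does not depend on the generic family $W$. Indeed, exchange one knot $w$ for $w'$. We have $1/w-1/w'=(w'-w)/(ww')$, and $w'-w\in H$ cancels against knots of $Y$. The resulting terms are admissible and have excess less than $e$.

We claim that $u_H\neq0$ for some $H$. Apply \eqref{eq:newton} to a $T_X$ of excess $e$ with $\Lambda(1/X)\neq0$. The terms with $a<s$ vanish, and those with $a>s$ have excess less than $e$. So $\Lambda(1/(Y\cup W))\neq0$ for some $Y$ and $W$ as above. If all $u_H$ vanish, $Y$ must have a knot of multiplicity $e+1$.

Consider the family of all $X$ with one knot $v$ of multiplicity $e+1$ and all other knots simple. By Lem.~\ref{lem:reduce}(b), $\Lambda(1/X)$ is a nonzero rational function $\Phi$ of the knots. Its poles can only lie on hypersurfaces $\det B=0$, where $B$ is a triple of distinct knots. For a further vector $\zeta$, let $c_\xi$ be the determinant of $B$ with $\xi$ replaced by $\zeta$. Cramer's rule gives
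\begin{equation}
\label{eq:insert}
\frac{\det B}{X}=\sum_{\xi\in B}\frac{c_\xi}{X-\xi+\zeta}.
\end{equation}
For generic knots, $X-v+\zeta$ has excess $e-1$. Therefore
\[
\det B\cdot\Phi(X)=\sum_{\xi\in B,\ \xi\neq v}c_\xi\,\Phi(X-\xi+\zeta).
\]
The right-hand side is regular at a generic real point of $\det B=0$. By \eqref{eq:insert}, its value there is zero if $v\notin B$, and $-c_v\Lambda(1/(X-v+\zeta))$ if $v\in B$. The latter is a multiple of a value of $u_{\spn B}$, so it is zero too.

Real points are Zariski dense in the irreducible hypersurface $\det B=0$. Hence $\Phi$ has no pole there, and it is a polynomial. But $\Phi$ is homogeneous of degree $-1$ in each simple knot. This contradiction proves the claim.

\medskip\noindent
\textbf{Step 3.} Fix $H$ with $u:=u_H\neq0$. Use coordinates $(x',x_3)$ with $\eta=x_3$, and let $x_0$ be a generic linear form in $x'$. We regard pointed splines on $H$ as compactly supported splines in a variable $y$ on the line $\{x_0=1\}\subset H$. Such a spline is \emph{pure} if the order of all its jumps equals its degree.

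Let $g\in S(H)$, and let $w$ be a point of the line which is not a knot of $g$. Then $g$ is a sum, over its knots $v$, of polynomials restricted to the interval between $v$ and $w$. Up to sign, these are the jump polynomials. Expand each of them in the basis $(y-v)^j(w-y)^{e-j}$, $0\leq j\leq e$. Let $\Theta_wg$ be the spline obtained by multiplying the $j$th terms by $\lambda_j$. It is continuous at each $v$, because $\lambda_0=0$. It is continuous at $w$, because $g$ is and only $j=e$ contributes there. We claim that
\begin{equation}
\label{eq:relation}
\Theta_wg\in S^0(H)\qquad\text{and}\qquad u(\Theta_wg)=0 .
\end{equation}

Put $\ell:=s-r\geq1$. First assume that $g=\partial_w^\ell G$, where $G$ is a pointed spline on $H$ with no knot at $w$ and with jumps of order at least $\max\{\ell,k\}$. Its degree is $n-r\geq2r+1$, so $G$ satisfies (J). By the two-dimensional case, $G\in\calN$. By Lem.~\ref{lem:cut}, the pointed spline
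\[
f(x',x_3):=(x_3)_+^r\,\big(G(x'-x_3w)-G(x'-2x_3w)\big)
\]
lies in $\calN$. It therefore satisfies (J), by Prop.~\ref{prop:obstruction}. So the transform of $f_\tau(x',x_3):=f(x',x_3/\tau)$ is a cut for each $\tau>0$.

All planes across which $f$ jumps are graphs $x_3=h(x')$. Apply \eqref{eq:newton} to $f_\tau$, with fixed generic $w_i$ whose third coordinate is $1$. The measure $\tau^ag_{H,a}$ on the graph of $\tau h$ has a density in $x'$ that is polynomial in $\tau$. At $\tau=0$ this density is $[\partial_3^af]_h$. Its coefficients are combinations of fixed truncated powers $T_Y$. The corresponding terms of \eqref{eq:newton} have the knots $w_1,\ldots,w_{a+1}$ and the lifts of $Y$ to the graph of $\tau h$.

By Lem.~\ref{lem:reduce}(b), the values of $\Lambda$ on these multisets are continuous at $\tau=0$. For $a>s$ they vanish, by minimality of $e$. Hence
\begin{equation}
\label{eq:limit}
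0=\lim_{\tau\to0}\tau^s\Lambda(\hat f_\tau)=\Lambda\Big(\frac{\hat g_*}{w_1\cdots w_{s+1}}\Big),
\qquad g_*:=\sum_h[\partial_3^sf]_h\in S(H).
\end{equation}

To compute $g_*$, write $x'=\alpha v+bw$ with $\alpha>0$. A term $\alpha^{e-j}b_+^{\,j}/j!$ of $g$ contributes to $f$ the functions
\[
\alpha^{e-j}\,(x_3)_+^r\,(b-tx_3)_+^{j+\ell}/(j+\ell)!,\qquad t=1,2,
\]
with opposite signs. They vanish for $b<0$. For $b>0$, their $s$th derivatives in $x_3$ jump at $x_3=0$ and at $x_3=b/t$. By the Leibniz rule, these jumps are $r!\,(-t)^\ell\alpha^{e-j}b^j/j!$ times $\binom sr$ and $-(-1)^j\binom s{r-j}$, respectively. Thus $g_*=r!\,(-1)^\ell(1-2^\ell)\,\Theta_wg$, and \eqref{eq:limit} proves \eqref{eq:relation} for such $g$.

Every pure spline of degree $e$ is a combination of splines $\partial_w^\ell G$ with $G$ pure. Indeed, $1/Y=\zeta_1\cdots\zeta_\ell/(Y\cup\{\zeta_1,\ldots,\zeta_\ell\})$ for new knots $\zeta_i$, and the numerator is a combination of powers $w^\ell$ with generic $w$. On pure splines, $\Theta_w$ is multiplication by $\lambda_e$, which is nonzero by Lem.~\ref{lem:lambda}. So \emph{$u$ vanishes on pure splines}.

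For general $g\in S(H)$, integrate each jump polynomial $\ell$ times along $w$, starting from its knot. The resulting jumps have order at least $\max\{\ell,k\}$. Add jumps of order $e+\ell$ at new knots, different from $w$, so that all jumps sum to zero. This defines a spline $G$ as above for which $\partial_w^\ell G-g$ is pure. Hence \eqref{eq:relation} holds in general.

\medskip\noindent
\textbf{Step 4.} Let $[g]_{v,j}$ be the coefficient of $(y-v)^j$ in the jump polynomial of $g$ at $v$. For $\max\{0,2r+1-s\}\leq j<e$, let $g_{v,j}\in S(H)$ have the jump $(y-v)^j$ at $v$ and jumps of order $e$ elsewhere. It is unique up to pure splines. For $j\geq1$ put $u_j(v):=u(g_{v,j})$. Then
\[
u(g)=\sum_{v}\sum_{j<e}u_j(v)\,[g]_{v,j},\qquad g\in S^0(H).
\]
Each $u_j$ is continuous, by Lem.~\ref{lem:reduce}(b). Indeed, locally in $v$, $g_{v,j}$ is a combination with continuous coefficients of B-splines with a multiple knot at $v$ and fixed simple knots.

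Let $j$ be maximal with $u_j\not\equiv0$, say $u_j(v_0)\neq0$. Put $i:=e-j$. Then $i,j\geq1$ and $s+j\geq2r+1$. The operator $\Theta_w$ commutes with affine changes of $y$ applied to both $g$ and $w$. Contract $g$ and $w$ towards $v_0$ by a factor $\tau$, multiply \eqref{eq:relation} by $\tau^j$, and let $\tau\to0$. We obtain
\begin{equation}
\label{eq:sum}
\Sigma(\Theta_wg)=0,\qquad\text{where }\ \Sigma(\,\cdot\,):=\sum_v[\,\cdot\,]_{v,j}.
\end{equation}

\medskip\noindent
\textbf{Step 5.} Take $w=1$ and $g=g_{0,e-p}$, where $i\leq p\leq\min\{e,n-2r-1\}$. Then
\[
\Theta_1g=\lambda_eg+\mathbf 1_{[0,1]}\sum_{q=0}^p(\lambda_{e-q}-\lambda_e)\binom pq\,y^{e-q}(1-y)^q .
\]
Expanding at $y=0$ and $y=1$ gives
\[
\Sigma\big(\mathbf 1_{[0,1]}\,y^{e-q}(1-y)^q\big)=(-1)^q\bigg[(-1)^i\binom qi-\binom{e-q}i\bigg].
\]
Moreover, $\lambda_{e-q}-\lambda_e=(-1)^e\binom s{r-e}-(-1)^{e-q}\binom s{r-e+q}$. The first summand contributes $(-1)^e\binom s{r-e}\Sigma(\mathbf 1_{[0,1]}y^{e-p})$, which vanishes if $e>r$ or $p=e$. In these cases,
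\begin{equation}
\label{eq:value}
\Sigma(\Theta_1g)=\lambda_e\mathbf 1_{p=i}+(-1)^e\sum_q\omega_q\bigg[\binom{e-q}i-(-1)^i\binom qi\bigg],
\qquad\omega_q:=\binom pq\binom s{r-e+q}.
\end{equation}

\emph{Case 1: $i\geq r$ or $j>r$.} Then $e>r$. Take $p=i$. The product $\omega_q\binom{e-q}i$ is nonzero only for $e-r\leq q\leq\min\{i,j\}$, which forces $i=r$ and $q=j$. So \eqref{eq:value} equals $\lambda_j+(-1)^e\binom rj\mathbf 1_{i=r}$. This is positive by Lem.~\ref{lem:lambda}.

\emph{Case 2: $i<r$ and $j\leq r$.} Take $p=\min\{e,r\}$, which is allowed since $n\geq3r+1$. Then $p>i$ and $2p>e$, and $\omega_q>0$ exactly for $e-p\leq q\leq p$. If $i$ is odd, all terms of the sum in \eqref{eq:value} are nonnegative, and the term $q=p$ is positive. If $i$ is even, the sum equals
\[
-\sum_{e/2<q\leq p}(\omega_q-\omega_{e-q})\bigg[\binom qi-\binom{e-q}i\bigg].
\]
Here $\omega_q>\omega_{e-q}$. For $p=e$, this holds because $s\geq2r+1$, so that $\binom sx$ increases strictly for $0\leq x\leq r$. For $p=r$, it holds because $\binom sx/\binom rx$ increases strictly on that range. The brackets are nonnegative, and the one with $q=p$ is positive. So the sum is nonzero.

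In both cases we have contradicted \eqref{eq:sum}.
\end{proof}

\section{Characterization of the Splines Realized by ReLU$^k$ NNs}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $k\geq2$ and $d\leq3$, and let $f$ be a spline of degree at most $p$ on an open set $\D\subset\R^d$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] On each compact subset of $\D$, $f$ is realized by a ReLU$^k$ NN.
\item[\rm(b)] For $m=1,\ldots,d$, the $m$-fold jumps of $f$ have order at least $m(k-1)+1$.
\end{itemize}
If $\D$ is bounded and convex, they are also equivalent to each of the following.
\begin{itemize}
\item[\rm(c)] $f$ is realized on all of $\D$ by a ReLU$^k$ NN of depth at most $C\log(p+2)$, where $C$ depends only on $k$.
\item[\rm(d)] $f$ has the form \eqref{eq:structure}.
\end{itemize}
For $k=2$, {\rm(b)} implies {\rm(a)} in every dimension.
\end{theorem}

\begin{proof}
Prop.~\ref{prop:obstruction} gives (a)$\Rightarrow$(b), as $\rho(m)=mr+1$ for $1\leq m\leq3$.

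Let $\D$ be bounded and convex. Then (b)$\Leftrightarrow$(d) is Prop.~\ref{prop:structure}, and (d) gives a NN on $\D$ by Prop.~\ref{prop:TX}. All polynomials in this construction have degree at most $p$, so they need depth $O(\log(p+2))$. Each of the $d$ levels of the induction in Prop.~\ref{prop:TX} adds a bounded number of layers. This proves (c), and (c)$\Rightarrow$(a) is trivial.

Finally, let $\D$ be arbitrary, let (b) hold, and let $K\subset\D$ be compact. The tensor product B-splines $B_i$ of degree $k$ on a uniform grid lie in $\calN$ and sum to one. Choose the grid so fine that the supports which meet $K$ lie in $\D$. In the interior of each of these boxes, $f$ agrees with a NN $f_i$. Then $f=\sum_iB_if_i$ on $K$. For $k=2$, the proof of (b)$\Rightarrow$(a) applies to all $d$.
\end{proof}

\begin{corollary}
\label{cor:super}
Let $f$ be piecewise polynomial on a regular, simplicial partition of a convex polytope in $\R^d$, $d\leq3$. If $f$ is $C^{m(k-1)}$ at all interior faces of codimension $m=1,\ldots,d$, then it is a ReLU$^k$ NN. The converse holds if no two facets that meet in the interior of the polytope lie in the same hyperplane.
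\end{corollary}

\begin{proof}
By (F1), an $m$-fold jump at $x$ vanishes unless $x$ lies in a face of codimension at least $m$. In that case all pieces at $x$ agree up to order $mr$, which gives (J).

Conversely, let $x$ be a relative interior point of an interior face of codimension $m$, and take a facet that contains this face. Choose $v$ adapted to a chain of faces between the two. No other facet through $x$ lies in the same hyperplane. So $\pm J^m_{x,v}f$ is the jump across this facet, which therefore has order at least $mr+1$ at $x$. Any two elements around the face are connected through such facets.
\end{proof}

\begin{corollary}
\label{cor:degree}
For $d\leq3$, the least degree of a nonzero, compactly supported spline in $\calN$ is $d(k-1)+1$. In every dimension, the degree of such a spline is at least $\rho(d)$.
\end{corollary}

\begin{proof}
Suppose that a compactly supported spline has no $(m+1)$-fold jumps, for some $m<d$. By (F2), its $m$-fold jumps are constant along unbounded flats, hence zero. By descent, a nonzero such spline has a nonzero $d$-fold jump. Prop.~\ref{prop:obstruction} gives the lower bound.

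A simplex spline of degree $dr+1$ with knots in general position is compactly supported and of class $C^{dr}$ \cite{Mi}. It satisfies (J), and so lies in $\calN$ for $d\leq3$.
\end{proof}

For example, Argyris functions on convex polygons are ReLU$^2$ NNs. In contrast, the quadratic Zwart--Powell box spline is not a ReLU$^k$ NN on any neighborhood of its support, for any $k\geq2$. The same holds for the compactly supported basis functions of the quadratic Powell--Sabin element in two dimensions and of the cubic Worsey--Farin element in three dimensions. All of these functions are $C^1$; see \cite{LS} for their definitions.

\section{Conclusions}
\label{sec:concl}

With ReLU and ReLU$^2$ together, continuity suffices for the exact emulation of finite element functions \cite{HX,OS}. With ReLU$^k$ alone and $d\leq3$, each codimension costs exactly $k-1$ further derivatives, and there is no other obstruction. The criterion consists of finitely many linear conditions on the polynomial pieces.

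Our characterization does not extend to $d\geq4$. There, Prop.~\ref{prop:obstruction} gives necessary conditions and shows that (J) is no longer necessary. We do not claim that the weaker conditions are sufficient. We have also not treated emulation up to the boundary of nonconvex domains. Finally, the three-dimensional proof for $k\geq3$ uses duality, and we have not derived a bound on the NN size from it.

\end{document}
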